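Claude

*Autonomous unpublished manuscript*

Research article

# Stable deadlocks for prescribed goals in reverse-convex collision programs

**Abstract:** We study identical agents in the obstacle-free plane that must stay at distance at least $d$ while minimizing the sum of squared distances to prescribed, collision-free goals. We ask which goal sets admit a stable deadlock, that is, a local minimizer other than the goal configuration. Let $R_n$ be the radius of the smallest disk containing $n$ goals. We prove that, for every goal set, the inequality $R_n\le c\,n^2d/\log^2n$ for a single $n\ge2$ forces a stable deadlock of some subteam. Here $c>0$ is an absolute constant. Conversely, if $R_n\ge2n^2d$ for all $n\ge2$, every deadlock of every subteam is a strict saddle. For rings and for widely spaced square grids, the logarithm can be removed and the conclusion concerns the full team. In particular, $N$ equally spaced goals on a circle of radius $R$ admit no stable deadlock when $R\ge3N^2d$, and at least $e^{cN\log N}$ when $R\le cN^2d$. The proof assigns the given goals to the sites of a long rigid cluster so that every contact is compressed.

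**Keywords:** reverse-convex program; collision avoidance; deadlock; spurious local minimizer; strict saddle; rigidity

**Mathematics Subject Classification:** 90C26, 90C46, 52C25, 93A16

## 1. Introduction

Local methods for collision avoidance look for Karush–Kuhn–Tucker (KKT) points, and a KKT point may be a deadlock. Xue and Chen [1, Theorem 6.19] analyze the standard example, a touching ring of agents with antipodal goals. They show that it is a strict saddle, because turning the ring lowers the cost.

This example raises a question that no convergence theorem answers. If all deadlocks are saddles, better escape mechanisms can remove them. If some are local minimizers, no small feasible perturbation helps. Which case holds for a given set of goals?

We show that the answer depends on one statistic, up to a logarithmic factor: whether some $n$ goals fit in a disk of radius about $n^2d$. The contributions are as follows.

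1. Every collision-free goal set that is crowded in this sense has a stable deadlock for some subteam (Theorem 4.1). No symmetry or genericity is assumed, and the goals may be collinear.
2. The logarithm disappears for formations whose limit shape gives no mass to lines. For rings and widely spaced grids we obtain full-team thresholds up to constants (Corollary 4.4). The ring of [1] passes from no stable deadlock to factorially many within a constant factor of the goal radius.
3. These deadlocks persist for every prediction horizon, and they capture normal refresh from an open set of starting points (Proposition 4.5).

The opposite implication (Proposition 4.2) is a short extension of the rotation argument in [1]. It is included to show that Theorem 4.1 is nearly exact on every instance.

Isolated examples of stable deadlock are easy to produce: choose a rigid cluster and small positive multipliers, then solve the KKT equations for the goals. Here the goals are given. Their pulls can exceed the length of the cluster by a factor proportional to its size, and the only freedom is the discrete choice of which agent stands where.

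## 2. Related work

**Local methods.** Convergence to stationary points is known for the convex feasible set method [2], for biconvex ADMM [3], and for the outer normal refresh of [1, Theorem 6.17]. Davis and Drusvyatskiy [4] prove that proximal methods avoid active strict saddles. These results do not say whether spurious local minimizers exist.

**Deadlock.** Grover, Liu and Sycara [5] interpret deadlock under decentralized barrier controllers as a force balance. They enumerate contact patterns and prove that deadlock occurs for symmetric teams of two and three. Jankovic, Santillo and Wang [6] explain the liveness of centralized controllers by the instability of equilibria in a two-agent model. Karagöz, Bozma and Koditschek [7] construct a navigation function for any number of disks, using a different potential and sufficient restrictions on the goals. That is the closest precedent for Proposition 4.2. We know of no earlier condition that forces a stable deadlock for an arbitrary prescribed goal set.

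**Tools.** The description of critical configurations of hard disks by stressed contact graphs appears in [8]. Our second-order test is a form of prestress stability [9]. We also use two classical theorems.

- *Steinitz lemma* [10]. Vectors of norm at most one in $\mathbb R^s$ with zero sum can be ordered so that every partial sum has norm at most $s$.
- *Erdős–Szekeres angle theorem* [11]. For each $\delta>0$ there is $Q$ such that any $Q$ points in the plane include three forming an angle greater than $\pi-\delta$.

## 3. Problem formulation

We identify the plane with $\mathbb C$. The goals $g_1,\dots,g_N$ always satisfy $|g_i-g_j|\ge d>0$. For a subteam $S\subseteq\{1,\dots,N\}$, the position program is

$$
\min_p\ F(p)=\tfrac12\sum_{i\in S}|p_i-g_i|^2\quad\text{subject to}\quad |p_i-p_j|\ge d\quad(i\ne j\in S).\tag{3.1}
$$

Allowing subteams models a fixed set of stations, any subset of which may be in use.

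Dilation is a Mangasarian–Fromovitz direction, as in [1, Lemma 4.2]. Every local minimizer therefore satisfies

$$
g_i-p_i=\sum_j\nu_{ij}(p_j-p_i),\qquad \nu_{ij}=\nu_{ji}\ge0,\tag{3.2}
$$

where $\nu_{ij}=0$ unless $|p_i-p_j|=d$. The Hessian form of the Lagrangian is

$$
\mathcal H(v)=\sum_i|v_i|^2-\sum_{i<j}\nu_{ij}|v_i-v_j|^2 .
$$

**Definition 3.1.** A *deadlock* is a KKT point of (3.1) other than $p=g$. It is a *strict saddle* if some direction $v$ preserves all contact lengths to first order and has $\mathcal H(v)<0$ for every multiplier. It is a *trap* if, for some multiplier, $\mathcal H$ is positive on all nonzero critical directions.

A trap is a strict local minimizer [12, Theorem 12.6], hence a stable deadlock. Suppose that a trap of $S$ is farther than $d$ from all goals of agents outside $S$. Placing those agents at their goals then gives a trap of the full team.

For $2\le n\le N$, let $R_n$ be the smallest radius of a closed disk containing $n$ goals.

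## 4. Main results

### 4.1. The crowding criterion

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. If*

$$
R_n\le \frac{c\,n^2d}{\log^2 n}\qquad\text{for some }n\ge2,
$$

*then some subteam has a trap.*

**Proposition 4.2.** *If $R_n\ge2n^2d$ for every $n\ge2$, then every deadlock of every subteam is a strict saddle and is not a local minimizer.*

Put $d_\star=\min_nR_n/n^2$. This number can be computed in polynomial time, since a smallest enclosing disk is determined by two or three points. No subteam has a stable deadlock when $d\le d_\star/2$. Some subteam has one for every $d$ between $c^{-1}d_\star\log^2N$ and the minimum goal separation.

### 4.2. Traps from three groups of goals

The main construction needs only three groups of goals near the vertices of a flat triangle. The triangle may be degenerate.

**Proposition 4.3.** *There are an absolute constant $\varphi\in(0,1)$ and positive constants $\varepsilon=\varepsilon(\gamma)$ and $\kappa=\kappa(\gamma,C_0)$, defined for $0<\gamma\le1\le C_0$, such that the following holds. Let $d=1$, and suppose that*

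$$
a_\pm\in[\gamma r,r],\qquad a:=\min(a_-,a_+),\qquad h\ge0,\qquad w:=h+1\le\varphi a .
$$

*Let $m$ be a positive integer with $\kappa\sqrt r\le m\le\varepsilon r$. Put $\mathcal B=[-\varepsilon r,\varepsilon r]\times[-\varepsilon w,\varepsilon w]$. Suppose that, in some orthonormal coordinates, there are sets of at least $4m$ goals each,*

$$
G_-\subset(-a_-,0)+\mathcal B,\qquad G_0\subset(0,h)+\mathcal B,\qquad G_+\subset(a_+,0)+\mathcal B .
$$

*Suppose also that either $w\ge\sqrt r$, or*

$$
\text{every disk of radius }s\ge1\text{ contains at most }C_0|G_+|\,r^{-1/2}s^{2/3}\text{ points of }G_+ .\tag{4.1}
$$

*Then:*

*(i) Some subteam of $3m+1$ or $3m+3$ agents, at least $2m$ of them with goals in $G_-\cup G_+$, has at least $\lceil\gamma m/2\rceil!$ traps. In each, all agents are within $\varphi a/10$ of the point $(h/(3\sqrt3),h/3)$.*

*(ii) If moreover $m\le\varepsilon w$ and all $N$ goals are at least $7m$ apart, the full team has a trap.*

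### 4.3. Standard formations

**Corollary 4.4.**

*(i) Let $g_i=Rx_i^{(N)}$, where the empirical measures of the points $x_i^{(N)}$ converge weakly to a probability measure $\Pi$ that gives zero mass to every line. There is $c_\Pi>0$ such that, for large $N$ and $R\le c_\Pi N^2d$, some subteam has a trap.*

*In the next two statements, $c$ and $C$ are positive absolute constants.*

*(ii) Let the goals be equally spaced on a circle of radius $R$. If $R\ge3N^2d$, every deadlock is a strict saddle. If $R\le cN^2d$, the full team has at least $e^{cN\log N}$ traps, each of cost at least $cNR^2$.*

*(iii) Let the goals form a $\sqrt N\times\sqrt N$ grid of spacing $D$. If $D\ge14N^{3/2}d$, every deadlock is a strict saddle. If $Cd\le D\le cN^{3/2}d$, the full team has a trap.*

Thus no grid spacing, however large, excludes traps for teams of all sizes.

### 4.4. Unrolled programs and normal refresh

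**Proposition 4.5.** *Let $p^\star$ be a trap.*

*(i) Consider any horizon $T$ and any, possibly heterogeneous, dynamics whose positions $p^1,\dots,p^T$ depend continuously on the inputs. Suppose that zero input is admissible and holds the agents at $p^\star$. Let the objective be $\sum_tF(p^t)$ plus a positive definite quadratic input cost. Then zero input is a strict local minimizer under the collision constraints.*

*(ii) For feasible $p$ and fixed $\sigma\ge0$, let $\Phi(p)$ minimize $F(q)+\frac\sigma2\|q-p\|^2$ subject to $\langle n_{ij}(p),q_i-q_j\rangle\ge d$, where $n_{ij}(p)=(p_i-p_j)/|p_i-p_j|$. Then $p^\star$ has arbitrarily small $\Phi$-invariant neighborhoods in the feasible set, each with nonempty interior.*

**Proof roadmap.** Appendix A describes a beam of three rows of disks. Appendix B.1 reduces the stability of a compressed rigid cluster to the sign of one number. Appendices B.2–B.4 assign the goals so that this number and all contact multipliers are positive. Appendix B.5 finds the three groups inside an arbitrary crowded set, and only this step loses a logarithm. Appendix B.6 proves the consequences.

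## 5. Conclusions

For identical planar agents with quadratic costs, crowding at the scale $n^2d$ decides whether some subteam has a stable deadlock, up to a factor $\log^2n$. We do not know whether that factor is necessary, or whether Theorem 4.1 always holds for the full team. The constants are not optimized, and the construction needs very large teams. We give no estimate of the probability that a random start is trapped.

## Appendix A. The beam and its assignment

Let $d=1$ and $H=\sqrt3/2$. The beam has sites $M_0,\dots,M_m$, $T_1,\dots,T_m$ and $B_1,\dots,B_m$, located at

$$
q_{M_j}=\Big(j-\frac m2,\,0\Big),\qquad q_{T_j}=\Big(j-\frac{m+1}2,\,H\Big),\qquad q_{B_j}=\Big(j-\frac{m+1}2,\,-H\Big).
$$

Put $\chi=1$ if $h\ge1$ and $\chi=0$ otherwise. If $\chi=1$, add the *cap* $B_{m+1},M_{m+1}$, located by the same formulas. There are $k=3m+1+2\chi$ sites. Consecutive sites of a row touch, and each of $T_j,B_j$ touches $M_{j-1}$ and $M_j$. There are no other contacts.

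Column $j$ is $\{T_j,M_j,B_j\}$. Let $V_j$ consist of $M_0$ and columns $1,\dots,j$.

Write $g_v=(x(v),y(v))$ for the goal assigned to site $v$, and use bars for means over all sites. With $z\times z'=z^xz'^y-z^yz'^x$, define the offset, the loads and their partial resultants by

$$
u=\bar g-\bar q,\qquad f_v=g_v-u-q_v,\qquad (X_j,Y_j)=\sum_{v\in V_j}f_v,\qquad Z_j=\sum_{v\in V_j}(q_v-q_{M_j})\times f_v .
$$

The loads sum to zero. Their torque is $\tau=\sum_vq_v\times f_v$.

**Algorithm A.1** Beam assignment (details in Appendix B.3)

**Require:** the data of Proposition 4.3

1. Choose goals from $G_0$ for the bottom row, and from $G_-\cup G_+$ for the other rows, so that $u^x$ is close to $h/(6H)$.
2. Group the latter goals in pairs. Order the pairs and the bottom goals so that $X_j$ and $Y_j$ follow prescribed profiles.
3. In each pair, decide which goal goes to $T_j$ and which to $M_j$, so that $Z_j$ is controlled and $\tau$ is small.
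4. Set $W=\sum_v\overline{q_v}\,(g_v-\bar g)$, where $\overline{q_v}$ is the complex conjugate, and $\theta=\arg W$. **Return** $p_v=\bar g+e^{\mathrm i\theta}(q_v-\bar q)$.

## Appendix B. Proofs

### Appendix B.1. Cluster rotation

A *cluster* is a connected component of the contact graph.

**Lemma B.1.** *Let $C$ be a cluster of a KKT point, with centroid $\bar p$. Put $I=\sum_{i\in C}|p_i-\bar p|^2$. Then*

$$
W_C:=\sum_{i\in C}\overline{(p_i-\bar p)}\,(g_i-\bar p)=I-d^2\sum_{i<j\in C}\nu_{ij}.\tag{B.1}
$$

*Rotating $C$ about $\bar p$ through an angle $\theta$ changes $F$ by $(1-\cos\theta)W_C$. If $v_i=v_0+\mathrm i\omega(p_i-\bar p)$ on $C$ and $v_i=0$ elsewhere, then $\mathcal H(v)=|C||v_0|^2+\omega^2W_C$.*

*Proof.* Multiply (3.2) by $\overline{(p_i-\bar p)}$ and sum over $C$. Each contact contributes $-\nu_{ij}d^2$, which gives (B.1). In particular, $W_C$ is real. The other two formulas follow by expanding the squares. □

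*Proof of Proposition 4.2.* A deadlock has a cluster $C$ of size $k\ge2$. By Lemma B.1, it suffices to show that $W_C<0$.

Order $C$ so that every initial segment is connected. The sorted distances from the $j$th agent to the earlier ones are at most $d,2d,\dots,(j-1)d$. Hence

$$
I=\frac1k\sum_{i<j}|p_i-p_j|^2\le kt^2d^2,\qquad t:=\sqrt{(k^2-1)/12}.
$$

Suppose that $W_C\ge0$. Then (3.2) and (B.1) give $\sum_C|g_i-p_i|\le2d\sum\nu_{ij}\le2I/d$. Also $\sum_C|p_i-\bar p|\le\sqrt{kI}$. Therefore

$$
\frac1k\sum_{i\in C}|g_i-\bar p|\le(2t^2+t)d\le\Big(3t^2+\frac14\Big)d=\frac{k^2d}4 .
$$

It follows that $n>k/2$ goals lie within $k^2d/2<2n^2d$ of $\bar p$. Since $n\ge2$, this contradicts the hypothesis. □

### Appendix B.2. Constants and fine adjustment

Appendices B.2–B.4 prove Proposition 4.3. We choose, in this order:

- a large absolute constant $\Lambda$;
- a small absolute constant $\varphi\le1/\Lambda$;
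- a constant $\varepsilon$ that is small compared with $\gamma\varphi/\Lambda$;
- a constant $\kappa$ that is large in terms of all of these and of $C_0$.

The constants in $O(\cdot)$ are absolute and do not depend on these choices. We write $\approx$ for equality up to $O(\varepsilon\Lambda w/\gamma)$. By the choice of $\varepsilon$, each such error below is less than $w/100$. The hypotheses give

$$
m^2\ge\kappa^2r,\qquad \varepsilon m\ge\kappa^2,\qquad w+\varepsilon r+r/m=O(\varphi a).
$$

Exchanging one goal can change a resultant by about $r$. We need the accuracy $\eta:=\varepsilon mw$, which may be much smaller.

**Lemma B.2.** *Let $\ell(z)=\langle e,z\rangle$, where $|e|=1$ and $|e^x|\ge1/2$, and let $0<\Gamma=O(r)$. Any subset containing at least half of $G_+$ contains at most $6\varepsilon m$ disjoint pairs whose differences $\delta_i=|\ell(z_i-z_i')|$ have the following properties: $\sum\delta_i\le2\Gamma$, and every number in $[-\Gamma,\Gamma]$ is within $\eta$ of some signed sum $\sum\pm\delta_i$.*

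*Proof.* If $\eta\ge\Gamma$, take no pairs. This covers $w\ge\sqrt r$, where $\eta\ge\varepsilon\kappa r$. So assume (4.1).

Put $\sigma_i=\eta+\delta_1+\dots+\delta_i$, and add pairs while $\sigma_i<\Gamma$. Write $\sigma_i=t\eta$ with $t\ge1$. The values of $\ell$ on $G_+$ fill a range of length $O(r)$. As long as a quarter of $G_+$ is available, some interval of length $\sigma_i$ therefore contains the values of at least

$$
c'|G_+|\sigma_i/r\ \ge\ c'\varepsilon\kappa\,|G_+|\,r^{-1/2}wt
$$

available goals, with $c'>0$ absolute.

If these values had spread less than $wt^{3/2}$, the goals would lie in a disk of radius $O(wt^{3/2})$, because their ordinates differ by at most $2\varepsilon w$. By (4.1) there would be only $O(C_0|G_+|r^{-1/2}wt)$ of them. This is impossible for large $\kappa$. Hence we can choose a pair with $wt^{3/2}\le\delta_{i+1}\le\sigma_i$.

The new value $t'$ satisfies $t+t^{3/2}/(\varepsilon m)\le t'\le2t$. Thus $t^{-1/2}-t'^{-1/2}\ge1/(6\varepsilon m)$. The process stops within $6\varepsilon m$ steps, so enough goals remain available throughout. Its final value lies in $[\Gamma,2\Gamma)$.

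Finally, if $|z|\le\sigma_i$, one of $z\pm\delta_i$ has modulus at most $\sigma_{i-1}$, since $\delta_i\le\sigma_{i-1}$. Backward induction ends at $\sigma_0=\eta$. □

### Appendix B.3. Assignment of the goals

**Step 1: the team.** Choose any $m+\chi$ goals of $G_0$ for the bottom row. Shift the origin horizontally, by at most $\varepsilon r$, so that their abscissae sum to zero.

Use Lemma B.2 to reserve two disjoint families of pairs. The *force pairs* correspond to $\ell(z)=z^x$ and $\Gamma=6r$. The *torque pairs* correspond to $\ell(z)=(-\frac12,H)\times z$ and $\Gamma=2C_1r$, where the absolute constant $C_1$ is fixed in Step 3.

We need $2m+1+\chi$ further goals. Take both members of each torque pair and one member of each force pair, counting the latter for now at the midpoint of its pair. We want the abscissae to sum to $k(h/(6H)+\bar q^x)$, which is $O(mw)$ because $\bar q=O(1)$.

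Filling the remaining places from $G_-$ gives a sum below $-ma$. Filling them from $G_+$ gives a sum above $ma$. Exchanging goals one at a time, we come within $3r$ of the target. A suitable choice within the force pairs then reduces the error to at most $\eta$. Consequently,

$$
u=\Big(\frac h{6H},\,\frac h3\Big)+O(\varepsilon w).\tag{B.2}
$$

Let $n_\pm$ be the number of goals taken from $G_\pm$. Then $n_++n_-\ge2m$ and $n_+a_+-n_-a_-=O(\varphi ma)$. Hence

$$
n_\pm(a_++a_-)\ge\tfrac32ma,\qquad n_\pm\ge\tfrac34\gamma m.\tag{B.3}
$$

**Step 2: the order.** Assign a goal of $G_+$, not in a torque pair, to $M_0$. If $\chi=1$, assign a goal of $G_-$ to $M_{m+1}$. The other $2m$ goals will form $m$ pairs, one for each $\{T_j,M_j\}$.

For a pair, let $\xi$ be the sum of its abscissae minus the mean of that sum over all $m$ pairs. The mean does not depend on the pairing and is $O(w+r/m)=O(\varphi a)$. A pair within $G_\pm$ therefore has $\pm\xi\in[a,3r]$.

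Keep the torque pairs. From the other goals form four *batches* of pairs, drawn from $G_+,G_-,G_+,G_-$ respectively. Choose them so that their sums of $\xi$ are, up to $O(r)$,

$$
\Lambda r,\qquad-4\Lambda r,\qquad4\Lambda r,\qquad-\Lambda r .
$$

They contain $n_b=O(\Lambda r/a)=O(\Lambda/\gamma)$ pairs, and $n_b\le\varepsilon m$.

From the remaining goals form as many *mixed* pairs, with one goal from each of $G_\pm$, as possible. Pair the rest arbitrarily. Let $\zeta$ be half the absolute difference of abscissae for a mixed pair, and zero for any other pair. By (B.3), there are at least $\gamma m/2$ mixed pairs, and $\sum\zeta\ge ma/2$.

Call the pairs outside the batches *ordinary*. To each attach the bounded vector

$$
\big(\xi/r,\ \ \zeta/r,\ \ (\text{sum of ordinates})/(\varepsilon w)\big).
$$

Subtract the mean of these vectors and order the ordinary pairs by the Steinitz lemma. Insert the four batches at the beginning, at columns $\lfloor m/3\rfloor$ and $\lfloor2m/3\rfloor$, and at the end.

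Put $P_j=\xi_1+\dots+\xi_j$. The sum of $\xi$ over the ordinary pairs is $O(r)$. Hence $P_m=0$, $P_j=O(\Lambda r)$ for all $j$, and on the three stretches between the batches

$$
P_j=\Lambda r+O(r),\qquad P_j=-3\Lambda r+O(r),\qquad P_j=\Lambda r+O(r).\tag{B.4}
$$

Order the bottom goals by the Steinitz lemma applied to the centered vectors $(x/r,(y-h)/(\varepsilon w))$. Then shift the order cyclically to start just after a minimum of the partial sums of $x$. This at most doubles the bound on partial sums. The numbers $U_j=\sum_{i\le j}x(B_i)$ now satisfy

$$
0\le U_j=O(r),\qquad U_{m+\chi}=0 .
$$

Put $s_j=j(m-j)/2$. Then $-\sum_{i\le j}q^x_{B_i}=s_j$ and $-\sum_{V_j}q_v^x=3s_j+(m-j)/2$. So $X_j-3s_j-U_j-P_j$ is affine in $j$. It is $O(r)$ at $j=0$, and also at $j=m$ because the loads sum to zero. Thus

$$
X_j=3s_j+U_j+P_j+O(r).\tag{B.5}
$$

By (B.2),

$$
f^y_{T_j}\approx-\frac h3-H,\qquad f^y_{M_j}\approx-\frac h3,\qquad f^y_{B_j}\approx\frac{2h}3+H.\tag{B.6}
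$$

The two Steinitz orders make $Y_j$ affine in $j$ up to $O(n_b\varepsilon w)$. Its values at $0$ and $m$ follow from (B.6) and the vanishing of the total load. Hence

$$
Y_j\approx-\Big(1-\frac jm\Big)\frac h3-\frac jm\,\chi\Big(\frac h3+H\Big).\tag{B.7}
$$

These estimates hold however the pairs are oriented.

**Step 3: the orientation.** We have $Z_0=0$ and

$$
Z_j-Z_{j-1}=-Y_{j-1}-\tfrac12\big(f^y_{T_j}+f^y_{B_j}\big)-H\big(f^x_{T_j}-f^x_{B_j}\big).\tag{B.8}
$$

Put $E_j=Z_j/H+P_j/2-U_j$. By (B.6)–(B.8),

$$
E_j-E_{j-1}=\tfrac12\big(x(M_j)-x(T_j)\big)+O(\varphi a)=\pm\zeta_j+O(\varphi a).
$$

For a mixed pair we are free to choose the sign.

Temporarily replace both goals of each torque pair by their midpoint. Proceed from left to right. At a mixed pair choose the minus sign if $E_{j-1}\ge0$ and the plus sign otherwise. Orient the other pairs arbitrarily.

Consider a run of columns on which $E_{j-1}\ge0$, and let it contain $n'$ ordinary pairs. The Steinitz order gives $\sum\zeta_j\ge n'a/2-O(r)$ on the run. So $E$ increases over the run by at most

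$$
-n'a/2+O(r)+O(\varphi a)(n'+n_b)\le O(r),
$$

where we used $\varphi\Lambda\le1$. Negative runs are symmetric, and a single step is $O(r)$. Hence $E_j=O(r)$ for all $j$.

In particular, $|\tau|\le|Z_m|+O(r)\le C_1r$ for an absolute constant $C_1$. So far the torque pairs have entered only through the bound $6\varepsilon m$ on their number. The definition of $C_1$ is therefore not circular.

Now restore the torque pairs. The $i$th one changes $\tau$ by $\pm\delta_i/2$, according to its orientation. It changes $Z_j$ by the same amount from its own column onward. By Lemma B.2 we can orient these pairs so that

$$
\tau=O(\min\{r,\varepsilon mw\}),\qquad Z_j/H=U_j-P_j/2+O(r).\tag{B.9}
$$

**Step 4: the angle.** Put $D_j=\sum_{V_j}(g_v-\bar g)$. By (B.5) and (B.7), $D_j=(P_j+O(r),\,O(w))$. Summation by parts and (B.4) give

$$
\operatorname{Re}W=-\sum_{j=0}^mD_j^x+O(mr)=\tfrac13\Lambda mr+O(mr)\ge\tfrac14\Lambda mr .
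$$

Also $\operatorname{Im}W=\tau$. Hence

$$
|\theta|\Lambda r=O(\min\{r/m,\varepsilon w\}).\tag{B.10}
$$

In the frame of the rotated beam, the pull $g_v-p_v$ equals

$$
e^{-\mathrm i\theta}(g_v-p_v)=f_v+(e^{-\mathrm i\theta}-1)(g_v-\bar g).
$$

From now on $f_v,X_j,Y_j,Z_j$ refer to these corrected loads. They have zero sum, and their torque is $\operatorname{Im}(e^{-\mathrm i\theta}W)=0$.

By (B.10), the correction changes each $f_v$, $X_j$ and $Y_j$ by $O(\min\{r/m,\varepsilon w\})$. By (B.8), it changes $Z_j$ by $O(r)$. Thus (B.5)–(B.7) and the second estimate in (B.9) remain valid. The horizontal correction at $B_j$ is smaller still:

$$
\Delta_j=O(\theta^2r+|\theta|w)=O(w/m).\tag{B.11}
$$

### Appendix B.4. Positive contact multipliers

*Proof of Proposition 4.3.* We must solve $f_v=\sum_{v'}\nu_{vv'}(q_{v'}-q_v)$ with every contact multiplier positive. Name the multipliers as follows, with value zero for absent contacts.

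| Contact | $T_jT_{j+1}$ | $M_{j-1}M_j$ | $B_jB_{j+1}$ | $T_jM_{j-1}$ | $T_jM_j$ | $B_jM_{j-1}$ | $B_jM_j$ |
|---|---|---|---|---|---|---|---|
| Multiplier | $\alpha_j$ | $\mu_j$ | $\beta_j$ | $t_j$ | $t_j'$ | $b_j$ | $b_j'$ |

Delete the contacts $B_jB_{j+1}$ with $1\le j<m$. The remaining framework is built from one bar by repeatedly attaching a vertex with two nonparallel bars. It is infinitesimally rigid, so it resolves every load with zero sum and zero torque. We may therefore prescribe $\beta_1,\dots,\beta_{m-1}$ freely, and real values of the other multipliers exist.

The equations at $B_j$ and $T_j$ include

$$
f^y_{B_j}=H(b_j+b_j'),\qquad f^x_{B_j}=\tfrac12(b_j'-b_j)+\beta_j-\beta_{j-1},\qquad f^y_{T_j}=-H(t_j+t_j').\tag{B.12}
$$

Summing forces and moments over $V_j$, for $0\le j<m$, gives

$$
X_j=\alpha_j+\beta_j+\mu_{j+1}+\tfrac12(t_{j+1}+b_{j+1}),\qquad Y_j=H(t_{j+1}-b_{j+1}),\qquad Z_j=H(\beta_j-\alpha_j).\tag{B.13}
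$$

*The cap.* If $\chi=0$, then $\beta_m=U_m=\mu_{m+1}=0$. If $\chi=1$, then $h\ge w/2$, and the equations at the two cap sites give

$$
Hb'_{m+1}\approx\frac h3,\qquad Hb_{m+1}\approx\frac h3+H,\qquad \mu_{m+1}\ge\frac a2,\qquad \beta_m\approx U_m+\frac m2+\frac h{6H}.
$$

The last estimate uses $x(B_{m+1})=-U_m$ and (B.2). All four multipliers are positive. In both cases, $0\le\beta_m-U_m=\chi m/2+O(w)$.

*The bottom row.* Prescribe $\beta_j=\sum_{i\le j}(f^x_{B_i}+\lambda/H)$, choosing $\lambda$ so that $j=m$ gives the value just found. Explicitly,

$$
\beta_j=U_j+s_j+j(\lambda/H-u^x)+\sum_{i\le j}\Delta_i .
$$

Taking $j=m$ shows that $\lambda\approx h/6+\chi H/2$. With $\bar\Delta=m^{-1}\sum_{i\le m}\Delta_i$, we obtain

$$
\beta_j=U_j+s_j+\frac jm(\beta_m-U_m)+\sum_{i\le j}(\Delta_i-\bar\Delta).
$$

By (B.11), the last sum is $O(\min\{j,m-j\}\,w/m)$. On the other hand, $s_j\ge m\min\{j,m-j\}/4$ and $w\le m^2/\kappa^2$. Hence $\beta_j>0$ for $0<j<m$, and $\beta_j=U_j+s_j+O(r)$.

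*The diagonals.* For $1\le j\le m$, equations (B.6), (B.12) and (B.13) give

$$
Hb_j\approx\frac h3+\frac H2+\lambda,\qquad Hb_j'\approx\frac h3+\frac H2-\lambda,\qquad Ht_j=Hb_j+Y_{j-1},\qquad Ht_j'\approx\frac h3+H-Ht_j .
$$

Inserting (B.7) yields the following values and ranges, up to errors below $w/100$.

| | $Hb_j$ | $Hb_j'$ | $Ht_j$ | $Ht_j'$ |
|---|---|---|---|---|
| $h<1$ | $\frac h2+\frac H2$ | $\frac h6+\frac H2$ | $[\frac h6+\frac H2,\ \frac h2+\frac H2]$ | $[\frac H2-\frac h6,\ \frac H2+\frac h6]$ |
| $h\ge1$ | $\frac h2+H$ | $\frac h6$ | $[\frac h6,\ \frac h6+H]$ | $[\frac h6,\ \frac h6+H]$ |

Every entry lies between $w/12$ and $w$. So all diagonal multipliers are positive and $O(w)$.

*The top and middle rows.* By (B.5), (B.9) and (B.13),

$$
\alpha_j=s_j+P_j/2+O(r),\qquad\mu_{j+1}=s_j+P_j/2+O(r).
$$

For $m/4\le j\le3m/4$, both are positive because $s_j\ge3\kappa^2r/32$. For the other indices from the end of the first batch to the column preceding the last batch, $P_j=\Lambda r+O(r)$. There both are positive because $\Lambda$ is large.

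Near the ends, use the horizontal equations

$$
\alpha_j-\alpha_{j-1}=f^x_{T_j}+O(w),\qquad\mu_{j+1}-\mu_j=f^x_{M_j}+O(w).
$$

These loads are at least $a/2$ at $M_0$ and on the first batch, and at most $-a/2$ on the last batch. Since $\alpha_0=\mu_0=\alpha_m=0$ and $\mu_{m+1}\ge0$, the remaining multipliers are positive.

*Second-order sufficiency.* We have shown that $p$ is a KKT point with a positive multiplier on every contact. Critical directions therefore preserve all contact lengths to first order. By rigidity, they are infinitesimal rigid motions. For the whole beam, $W_C=e^{-\mathrm i\theta}W=|W|>0$. Lemma B.1 shows that $\mathcal H$ is positive on every nonzero critical direction.

By (B.2) and $m\le\varepsilon r$, all agents are within $O(\varepsilon r)\le\varphi a/10$ of $(h/(6H),h/3)$. In particular $p\ne g$, so $p$ is a trap.

*Counting.* In Step 2, the goals used in mixed pairs can be matched arbitrarily. The trap determines the matching: the bottom row carries $G_0$, and $M_0$ is the end of the middle row whose goal lies in $G_+$. This proves (i).

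*The full team.* Suppose that $m\le\varepsilon w$. Then $w\ge\sqrt r$, so no pairs are reserved. In Step 1, continue exchanging goals of $G_-$ for goals of $G_+$. Each exchange moves $\bar g$ by $O(r/m)\le m$, and the available total movement is of order $a$. We can therefore stop when $\bar g$ has moved by between $3m$ and $4m$. Estimate (B.2) still holds, so the new team also has a trap.

A goal within distance $1$ of either trap is within $m$ of that trap's centroid. If both traps had such a goal, there would be two distinct goals at distance at most $6m$. Hence one trap is farther than $1$ from every goal, and it extends to the full team. This proves (ii). □

### Appendix B.5. Three groups in a crowded set

*Proof of Theorem 4.1.* Scale so that $d=1$. Put $\psi(s)=\sqrt s\log(2s)$, and let $A$ be a large absolute constant, chosen last.

Since $R_n\ge1/2$, there is a power of two $\rho\ge1$ in $[R_n,2R_n]$. If $c$ is small, then $2\rho\le n^2$ and $A\psi(\rho)\le2A\sqrt{2c}\,n\le n$. Thus some disk of radius $\rho$ contains at least $A\psi(\rho)$ goals.

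Replace $\rho$ by the least power of two $\rho\ge1$ with this property. Let $\mathcal X$ consist of $K=\lceil A\psi(\rho)\rceil$ goals in such a disk. Separation gives $K\le9\rho^2$, so $\rho\to\infty$ as $A\to\infty$. By minimality, a disk of radius $s\ge1$ contains at most $2A\psi(2s)$ points of $\mathcal X$. This bound is

$$
O(As^{2/3})\ \text{ for all }s\ge1,\qquad O\big(K\sqrt{s/\rho}\big)\ \text{ for }1\le s\le\rho.\tag{B.14}
$$

*A flat triangle.* Take $Q$ from the angle theorem with $\delta=\varphi/10$. By (B.14), there is an absolute $\gamma_0\in(0,1)$ such that disks of radius $2\gamma_0\rho$ contain at most $K/(2Q)$ points of $\mathcal X$, once $A$ is large.

Tile the plane by squares of side $\varphi\gamma_0\rho/100$. Discard those containing fewer than $c_1K$ points, where $c_1>0$ is absolute and so small that at most $K/4$ points are lost. We can greedily select $Q$ surviving squares with centers at least $\gamma_0\rho$ apart. Three of the centers form an angle greater than $\pi-\varphi/10$.

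Let $\mathcal X_-,\mathcal X_0,\mathcal X_+$ be the points in these three squares, with $\mathcal X_0$ at the obtuse vertex. Put $r=2\rho$ and $\gamma=\gamma_0/4$. A *triple* is an element $(z_-,z_0,z_+)$ of $\mathcal X_-\times\mathcal X_0\times\mathcal X_+$. Each triple has angle greater than $\pi-\varphi/4$ at $z_0$. In suitable coordinates it is $((-a_-,0),(0,h),(a_+,0))$, with $a_\pm\in[\gamma r,r]$ and $h\le\varphi a/2$. For large $A$, also $h+1\le\varphi a$.

*The transverse scale.* It remains to find groups that are thin compared with $h+1$. Let $\varepsilon=\varepsilon(\gamma)$ and $\delta=\varepsilon\gamma^2/8$. We run through $t=r,r/2,\dots,1$, keeping the three sets within distance $t$ of a line. This is trivial for $t=r$.

At stage $t$, cover the sets by $O(\delta^{-2})$ disjoint rectangles of length $\delta r$ along the line and width $\delta t$. From each set, delete its points in any rectangle that holds fewer than $c_2K/\log r$ of them. There are $O(\log r)$ stages. For a small absolute $c_2>0$, no set is ever exhausted.

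Suppose that $t>1$ and every remaining triple has height below $\gamma t/4$. Fix one triple, with base line $L$. All of $\mathcal X_0$ is within $t/4$ of $L$. For $z_+'\in\mathcal X_+$, each of the segments $z_-z_+$ and $z_-z_+'$ makes an angle with $z_-z_0$ whose sine is at most $t/(4r)$. Hence $z_+'$ is within $t/2$ of $L$. The same argument applies to $\mathcal X_-$, and we pass to the next stage.

Otherwise, $t=1$ or some triple has height at least $\gamma t/4$. In either case there is a triple with $w=h+1\ge\gamma t/4$. Let $G_-,G_0,G_+$ be the points of the respective sets in the rectangles containing its vertices.

The sine of the angle between its base and the current line is at most $t/(\gamma r)$. Points in one rectangle therefore differ by at most $2\delta r\le\varepsilon r$ along the base, and by at most $2\delta t/\gamma\le\varepsilon w$ across it. So the groups lie in the boxes of Proposition 4.3.

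Each group has at least $c_2K/\log r\ge c_3A\sqrt r$ points, with $c_3>0$ absolute. By (B.14), condition (4.1) holds with $C_0$ independent of $A$. Put $m=\lceil\kappa(\gamma,C_0)\sqrt r\rceil$. For large $A$ we have $4m\le c_3A\sqrt r$ and $m\le\varepsilon r$. Proposition 4.3 gives a trap. □

### Appendix B.6. Formations and persistence

*Proof of Corollary 4.4.* Take $d=1$.

(i) The support of $\Pi$ is not contained in finitely many lines. It therefore contains arbitrarily many points with no three collinear. The angle theorem gives a triangle in the support with $0<h\le\varphi a/2$.

Scale this triangle by $R$. Its three boxes contain at least $c'N$ goals each for large $N$, where $c'>0$ depends only on $\Pi$. Separation forces $R\to\infty$. Since $r$ and $w$ are comparable to $R$, we have $w\ge\sqrt r$. Proposition 4.3 applies with $m=\lceil\kappa\sqrt r\rceil$ when $c_\Pi$ is small.

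(ii) Among any $n$ goals, two are at cyclic distance at least $\lfloor n/2\rfloor$. Hence $R_n\ge2R\lfloor n/2\rfloor/N\ge2Rn/(3N)$. Proposition 4.2 gives the first claim.

For the second, separation gives $R\ge N/(2\pi)$, so a small $c$ forces $N$ to be large. Take the endpoints and the midpoint of an arc for which $a_\pm=r$ and $h=\varphi r/2$. Then $r/R$ is an absolute constant, and each box contains at least $c'N$ goals. Proposition 4.3 applies with $\gamma=1$ and $m=\lfloor c''N\rfloor$, if first $c''$ and then $c$ are small.

The point $(h/(3\sqrt3),h/3)$ is at distance at least $h/2=\varphi r/4$ from the circle. All the traps therefore extend to the full team. There are at least $\lceil m/2\rceil!$ of them. In each, at least $2m$ agents are at distance at least $r/2$ from their goals.

(iii) An area count gives $R_n\ge(\sqrt n-1)D/2\ge\sqrt n\,D/7$, which proves the first claim.

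For the second, take an $L\times L$ subgrid with $L=\lceil C'D^{1/3}\rceil$ and $C'$ large. It exists if $c$ is small. Put $r=a_\pm=LD/4$ and $h=\varphi r/2$, with the origin at its center. Each box contains at least $c'L^2$ goals, whereas

$$
m:=\lceil\kappa\sqrt r\rceil\le2\kappa\,C'^{-3/2}L^2 .
$$

So the groups are large enough when $C'$ is large. With $C'$ fixed, $m$ has order $D^{2/3}$. Hence $7m\le D$ and $m\le\varepsilon w$ for $D\ge C$. Proposition 4.3(ii) applies. □

*Proof of Proposition 4.5.* (i) For small feasible inputs, every $p^t$ is feasible and close to $p^\star$. Thus $F(p^t)\ge F(p^\star)$. The input cost is positive unless the input vanishes.

(ii) Put $q=\Phi(p)$. Since $p$ is feasible for the subproblem, $F(q)\le F(p)$, and $q$ stays bounded for $p$ near $p^\star$. The halfspace constraints imply that $q$ is collision-free. By (3.2),

$$
F(q)=F(p^\star)+\tfrac12\|q-p^\star\|^2+d\sum_{i<j}\nu_{ij}\big(\langle n_{ij}(p^\star),q_i-q_j\rangle-d\big).
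$$

Each bracket is at least $-|n_{ij}(p)-n_{ij}(p^\star)|\,|q_i-q_j|$. Hence $\Phi(p)\to p^\star$ as $p\to p^\star$.

Fix a closed ball around $p^\star$ in which it is the unique feasible minimizer. The sets of feasible points in this ball with $F<F(p^\star)+\delta$ shrink to $p^\star$ as $\delta\downarrow0$. They are therefore invariant for small $\delta$. Slight dilations of $p^\star$ are interior points. □
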